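# Sharp Contraction Rates for Deep Gaussian Process Latent Variable Models with Applications to Latent Dimension Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process latent variable model (GP-LVM) generates data by passing a latent vector through a random smooth map and adding noise. Contraction rates for the induced prior on densities have been confined to one observed variable, one latent variable and one Gaussian process. We treat $d$-dimensional data and compositions of $L$ squared exponential processes of arbitrary widths, with no truncation or conditioning of the paths. At a locally $\beta$-Hölder density, the posterior contracts in Hellinger distance at the rate $n^{-\min\{\beta/(2\beta+d),\,L/(2L+2)\}}$ up to a logarithmic factor, and this exponent cannot be improved. The model is therefore minimax over the class exactly when $L\ge 2\beta/d$, whatever the widths. Without deep valleys in the density, one layer and one latent variable are minimax for all $\beta$ and $d$. At every sufficiently smooth density with compact, disconnected support, the posterior misplaces a mass $n^{-L/(L+1)+o(1)}$. At such densities, automatic relevance determination in the one-layer model singles out one latent coordinate, regardless of the dimension of the data.

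## 1 Introduction

Many generative models describe an observation as a noisy image of a latent normal vector,
$$
Y_i=\mu(\eta_i)+\sigma\xi_i,\qquad \eta_i\sim N(0,I_k),\quad \xi_i\sim N(0,I_d).\tag{1.1}
$$
A neural network for $\mu$ gives the decoder of a variational auto-encoder (Kingma and Welling, 2014). A Gaussian process (GP) prior gives the GP-LVM (Lawrence, 2005), and a composition of GPs gives its deep version (Lawrence and Moore, 2007; Damianou and Lawrence, 2013). In the Bayesian GP-LVM of Titsias and Lawrence (2010), each latent coordinate has its own inverse length scale, and the number of dominant scales is read as the dimension of the data. This is called automatic relevance determination (ARD).

Plummer et al. (2020) asked whether such transformation-based models estimate densities at the optimal rate. Following Pati et al. (2011), Kundu and Dunson (2014) and Zhou et al. (2017), they state a nearly minimax rate for univariate data, one uniform latent variable and one GP, when the log density is Hölder on an interval. Their argument approximates a quantile function, which ties it to $d=k=1$ and to densities without gaps. Dirichlet process mixtures, by comparison, are known to be adaptive in every dimension (Shen et al., 2013). Kwon and Chae (2024) obtained the multivariate rate for a sieve estimator based on a ReLU network with one latent variable. Their generator imitates a step function with very steep pieces, which costs little entropy but is expensive under a GP prior.

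A continuous generator must cross any gap between clusters. Isoperimetric inequalities relate the mass left in the gap to the size of its derivatives (Tanielian et al., 2020; Salmona et al., 2022; Tam et al., 2026). These results concern a given map and do not say how steep a posterior will make it. Contraction rates for deep GPs are available when the inputs are observed and the layers are conditioned or clipped (Bachoc and Lagnoux, 2021; Finocchio and Schmidt-Hieber, 2023; Castillo and Randrianarisoa, 2024). There the advantage over a single GP comes from compositional structure in the truth (Giordano et al., 2022).

*Summary of contributions.* We show that the worst-case Hellinger rate of the GP-LVM with $L$ layers over locally $\beta$-Hölder densities is, up to logarithms,
$$
n^{-\beta/(2\beta+d)}\ \vee\ n^{-L/(2L+2)}.\tag{1.2}
$$
The second term is absent if the density has no deep valleys, and it is attained at every sufficiently smooth density with compact, disconnected support. For two disjoint $C^\infty$ bumps, the rates with one, two and three layers are thus $n^{-1/4}$, $n^{-1/3}$ and $n^{-3/8}$. No fixed architecture adapts to all smoothness levels, whereas a prior on the depth does. We also find the posterior size of the ARD scales on clustered data.

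The model and an approximation result are in §2, the upper bound is in §3, and the lower bound and its consequences for ARD are in §4. Complete proofs are in the appendices.

### 1.1 Notation

We write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $D(p\|q)=\int p\log(p/q)$. The $N(0,\sigma^2I)$ density is $\phi_\sigma$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. The letter $\xi$ denotes a standard normal vector, and $\odot$ is the coordinatewise product. The data are i.i.d. from $P_0$, with density $f_0$ and expectation $E_0$.

Many statements involve a large parameter $T$, and we always put
$$\lambda=\log T,\qquad m=\lceil\lambda^2\rceil,\qquad s=T^{-1/d}.$$
We write $a\precsim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le\lambda^Cb$ for large $T$. In statements about the sample size, $\log n$ replaces $\lambda$. An event holds *with high posterior probability* if the expected posterior mass of its complement tends to zero.

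## 2 A deep transformation-based model

### 2.1 The deep GP-LVM

A *standard process* $W:\mathbb R^k\to\mathbb R^{k'}$ has independent centered Gaussian coordinates with covariance $e^{-|x-x'|^2/2}$. Fix a depth $L\ge1$ and widths $k_0,\dots,k_{L-1}\ge1$, and put $k_L=d$. Given scales $A_l\in(0,\infty)^{k_{l-1}}$ and independent standard processes $W_l:\mathbb R^{k_{l-1}}\to\mathbb R^{k_l}$, let
$$
\mu=\mu_L\circ\dots\circ\mu_1,\qquad \mu_l(x)=W_l(A_l\odot x),\qquad f_{\mu,\sigma}(y)=\int\phi_\sigma(y-\mu(z))\,\phi(z)\,dz.
$$
The case $L=1$ is the GP-LVM with the ARD kernel.

### 2.2 Assumptions on the true density

Let $\beta>0$, and let $r$ be the largest integer strictly below $\beta$.

**Assumption F1.** $f_0\in C^r(\mathbb R^d)$, and there is a measurable $\rho_0:\{f_0>0\}\to(0,1]$ with $E_0\rho_0^{-2\beta}<\infty$ such that, whenever $f_0(x)>0$,
$$
\begin{aligned}
|\partial^\nu f_0(x)|&\le f_0(x)\rho_0(x)^{-|\nu|},&&1\le|\nu|\le r,\\
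|\partial^\nu f_0(x+y)-\partial^\nu f_0(x)|&\le f_0(x)\rho_0(x)^{-\beta}|y|^{\beta-r},&&|\nu|=r,\ |y|\le\rho_0(x).
\end{aligned}
$$

**Assumption F2.** $f_0(x)\le b_1\exp(-b_2|x|^{b_3})$ for some $b_1,b_2,b_3>0$.

Assumption F1 is a localized form of the condition of Shen et al. (2013), and their condition implies it. It also admits compactly supported densities. For example, the normalized bump $\exp\{-1/(1-|x|^2)\}$ satisfies it for every $\beta$, with $\rho_0=c(1-|x|^2)^2$. Over classes defined by F1 and F2, no estimator improves on the rate $n^{-\beta/(2\beta+d)}$, by the usual Hölder lower bound (Yang and Barron, 1999).

The next two assumptions describe opposite shapes and are imposed only where stated.

**Assumption F3 (no deep valleys).** There is $R_0\ge1$ such that, for all small $s$ and all $t>0$, the set $\{\phi_s*f_0>t\}$ meets at most one connected component of $\{\phi_s*f_0>t/R_0\}$.

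**Assumption F4 (a gap).** The support $\mathcal S$ of $f_0$ is the union of two disjoint nonempty compact sets $\mathcal S_0$ and $\mathcal S_1$.

Log-concave densities satisfy F3. So do finite normal mixtures, since they are positive and decrease along rays outside a ball. The assumption is preserved under multiplication by a function bounded away from zero and infinity.

### 2.3 Approximation by curves

Call a function $\psi$ on $\mathbb R$ *$T$-regular* if it is $C^m$, $\|\psi\|_\infty\le\lambda^C$, and $\|\psi^{(i)}\|_\infty\le(T\lambda^C)^i$ for $1\le i\le m$. Here $C$ does not depend on $T$.

**Proposition 2.1.** *Assume F1 and F2, and let $\alpha=\min\{2\beta/d,L\}$. Under F3, one may take $\alpha=2\beta/d$. Fix $K\ge\alpha$. For large $T$ there are $T$-regular maps $\mu_1^*,\dots,\mu^*_{L-1}:\mathbb R\to\mathbb R$ and $\mu_L^*:\mathbb R\to\mathbb R^d$, with composition $\mu^*$, such that $f^*=f_{\mu^*,s}$ satisfies*
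$$h^2(f_0,f^*)\lessapprox T^{-\alpha},\qquad P_0(f^*<T^{-K})\lessapprox T^{-K}.$$

As in Kwon and Chae (2024), the curve pauses at the atoms of a normal mixture. Our curve cannot travel quickly, and the time it spends between atoms far exceeds the permitted error. Three devices deal with this.

1. Travel between neighboring atoms is cancelled by adjusting the nearby pauses.
2. Atoms are served in decreasing order of weight, so the light ones use the tail of the latent normal.
3. Jumps between clusters cannot be cancelled, but each additional layer makes them faster.

## 3 Posterior inference for the deep GP-LVM

The scales, the noise level and the processes $W_l$ are independent under the prior $\Pi$.

**Assumption P1.** The coordinates of $A_1,\dots,A_L$ are i.i.d. copies of a variable $A$ such that, for some $c,C>0$ and all large $a$,
$$\Pi(a\le A\le2a)\ge e^{-a\log^Ca},\qquad \Pi(A>a)\le e^{-a^c}.$$

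**Assumption P2.** $\sigma^d$ has an inverse-gamma distribution.

Assumption P1 covers gamma priors and the scale priors of Plummer et al. (2020). Assumption P2 is their noise prior when $d=1$. Neither involves $n$ or $\beta$.

**Theorem 3.1.** *Assume F1, F2, P1 and P2. For every depth and all widths there is $C$ such that, with high posterior probability,*
$$h(f_{\mu,\sigma},f_0)\le n^{-\min\{\beta/(2\beta+d),\,L/(2L+2)\}}(\log n)^C.$$
*If F3 also holds, the bound improves to $n^{-\beta/(2\beta+d)}(\log n)^C$.*

We outline the proof, which is given in §A.3. Each layer follows a prescribed $T$-regular function with probability at least $\exp(-T\lambda^C)$. By Proposition 2.1, the prior gives mass of this form to densities with $D(f_0\|f)\lessapprox T^{-\alpha}$, and we take $T=n^{1/(1+\alpha)}$. Tests are constructed from the noise level alone, so the hidden layers need no truncation.

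**Corollary 3.1.** *Give the architecture a fixed prior under which $L$ is unbounded, and use P1 and P2 given the architecture. For every $\beta$ and every $f_0$ satisfying F1 and F2, the posterior contracts at the rate $n^{-\beta/(2\beta+d)}(\log n)^C$.*

## 4 Densities with separated clusters

Under F4, define the *leak* of a density $f$ by $\ell(f)=\int_{\mathcal S^c}f$. This is the probability of generating a point outside the true support, and $\ell(f)\le h^2(f,f_0)$.

### 4.1 Lower bound at every depth

**Proposition 4.1.** *Assume F4 and fix $b\in(0,1/3]$ and $B\ge1$. There is $C$ such that the following holds for large $T$, conditionally on any scales bounded by $T^B$. With prior probability at least $1-e^{-2T}$, for every $\sigma>0$,*
$$\min_{i=0,1}\int_{\mathcal S_i}f_{\mu,\sigma}\ge b\quad\Longrightarrow\quad \ell(f_{\mu,\sigma})\ge T^{-L}\lambda^{-C}.$$

A Lipschitz bound combined with isoperimetry does not give this result. The scales may be much larger than $T$. Even at scale $T$, a hidden layer can reach height $\sqrt T$, and hence slope $T^{3/2}$, with probability $e^{-O(T)}$.

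The proof in §A.4 instead follows a latent curve through the layers, coloring each point by the cluster it eventually reaches. If the curve is short when it enters a layer, we restrict to a piece on which the color changes and lose a factor of about $T$. If it is long, that layer spreads it according to the normal law. Color changes then occur on a fixed proportion of its stretches of length about $T$, and again only a factor of about $T$ is lost.

**Theorem 4.1.** *Assume F1 with $\beta\ge dL/2$, F4, P1 and P2. For all widths there is $C$ such that, with high posterior probability,*
$$n^{-L/(L+1)}(\log n)^{-C}\le\ell(f_{\mu,\sigma})\le h^2(f_{\mu,\sigma},f_0)\le n^{-L/(L+1)}(\log n)^C.$$

For $\beta\le dL/2$ the first term of (1.2) dominates, and it is the minimax rate. Hence (1.2) is sharp for all $\beta$, $d$ and $L$. Since $\ell$ is linear, the posterior predictive density inherits the lower bound. Corollary 3.1 shows that the slow rate is caused by the depth and is not intrinsic to these densities.

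### 4.2 Selection of the latent dimension

**Theorem 4.2.** *Let $L=1$ and $k=k_0$. Assume F1 with $\beta\ge d/2$, F4 and P2. There is $C$ such that each of the following holds with high posterior probability.*

*(a) Under P1, the largest of the $k$ scales lies between $\sqrt n(\log n)^{-C}$ and $\sqrt n(\log n)^C$, and all other scales are at most $(\log n)^C$.*

*(b) If instead all $k$ scales equal a single variable $A$ as in P1, then*
$$n^{-1/(2k+2)}(\log n)^{-C}\le h(f_{\mu,\sigma},f_0)\le n^{-1/(2k+2)}(\log n)^C.$$

By (a), the ordered scales divided by the largest converge to $(1,0,\dots,0)$. A rule that retains the coordinates whose scale exceeds a fixed fraction of the largest therefore reports dimension one, although each cluster has dimension $d$. By (b), without ARD every additional latent variable slows the rate.

## 5 Conclusion

The worst-case contraction exponent of a GP-LVM is determined by its depth and is unaffected by its widths. One layer suffices when the density has no deep valleys, and $\lceil2\beta/d\rceil$ layers are necessary and sufficient over the whole class. We have not determined the powers of the logarithm. The upper bound uses the normal latent distribution and is not claimed for a uniform one. The lower bound concerns Hellinger loss and the leak, and it leaves the exact total variation rate open.

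## A Proofs of the main results

### A.1 Conventions

Constants $c,C$ may change between occurrences. They may depend on $f_0$, the prior and fixed parameters, but not on $T$ or $n$, which are assumed large. A quantity is *negligible* if it is $O(T^{-a})$ for every $a$. Examples are $e^{-m}$ and $\mathbb P(|\xi|>\lambda)$.

### A.2 Proof of Proposition 2.1

Take $g$ from Lemma B.1, and put $q=\phi_s*g$, $p=\phi_s*q$ and $\varepsilon=T^{-2K}$. Then $h^2(f_0,p)\lessapprox T^{-2\beta/d}$. Let $R$ and $\mathcal N(t)$ be as in Lemma B.2.

**Step 1: weights.** Put $\delta=s/\lambda^4$ and $w(x)=\delta^dq(x)$ for $x\in\delta\mathbb Z^d$. We have
$$\phi_s(y-x)\phi_s(x-z)=\phi_{\sqrt2s}(y-z)\,\phi_{s/\sqrt2}\big(x-\tfrac{y+z}2\big).$$
Poisson summation in $x$, followed by integration against $g(z)$, gives
$$\sum_xw(x)\phi_s(\cdot-x)=p\,\{1+O(e^{-\lambda^8})\}.\tag{A.1}$$
By Lemma B.2(i),
$$\sum_{x:\,q(x)\le t}w(x)\lessapprox t\qquad(t\ge\varepsilon/2).\tag{A.2}$$

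**Step 2: a walk.** Let $x_*$ maximize $q$ on the lattice. Put $t_j=2^{-j}q(x_*)$, and choose $J\precsim\lambda$ with $\varepsilon/2<t_J\le\varepsilon$. For $1\le j\le J$, consider the nearest-neighbor graph on the lattice points with $q>t_j/(2R)$. It has $\lessapprox T$ vertices.

At most $\mathcal N(t_j)$ of its components meet $\{q>t_j\}$. Indeed, by Lemma B.2(i), all vertices of the closed lattice cubes met by a path in $\{q>t_j/R\}$ belong to the graph, and they form a connected subgraph.

Choose a root in each of these components, taking $x_*$ as one root. *Stage $j$* starts at $x_*$, makes a depth-first tour of a spanning tree of its component, and jumps to the next root. It continues in this way and finally jumps back to $x_*$. If there is only one component, it makes no jumps.

Each lattice edge is used at most twice in a stage. The number $N_j$ of jumps is at most $\mathcal N(t_j)$, and $N_j=0$ under F3. Concatenating the stages gives a walk $x_0,\dots,x_I$ with $I\lessapprox T$. Move $i$ goes from $x_{i-1}$ to $x_i$ and is either a lattice *step* or a *jump*.

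**Step 3: the moves.** Let $S$ be the distribution function with density $c_m(1-4x^2)_+^m$. Then $S\in C^m$ and $c_m\le m+1$. By symmetry and concavity on $[0,1/2]$,
$$|S(x)-1/2|\ge\min(|x|,1/2).\tag{A.3}$$
A move $i$ of stage $j$ receives the duration $\tau_i=\delta^dt_j/\lambda^3$. Put $M_i=1$ for a step and $M_i=\max(1,T/N_j)$ for a jump. For $|\theta|\le1/2$, obtain $\vartheta_i(\theta)$ from $S(\theta)$ by applying the map $y\mapsto S(M_i(y-1/2))$ a total of $L-1$ times.

Let $\nu_i$ be $\tau_i$ times the law of $x_{i-1}+\vartheta_i(\theta)(x_i-x_{i-1})$ for uniform $\theta$. Iterating (A.3) shows that $\nu_i$ has mass at most $\tau_iM_i^{-(L-1)}$ away from its two endpoints.

We attach a signed lattice measure $\hat\nu_i$ to each move. For a jump, it is the restriction of $\nu_i$ to the endpoints. For a step, integrate the formula of Lemma B.3 against $\nu_i$. This gives a measure $\hat\nu_i$ on $2m$ collinear lattice points for which $\|\phi_s*(\nu_i-\hat\nu_i)\|_1$ is negligible. In both cases $|\hat\nu_i(\{x\})|\le\tau_i$. We say that the move *touches* these $2$ or $2m$ points.

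**Step 4: the pauses.** At most $4dm+2$ moves of a given stage touch a given $x$. If a move of stage $j$ does so, then $t_j<4Rq(x)$, because $m\delta\le s/(4\lambda)$. Summing a geometric series,
$$\sum_{i\text{ touches }x}\tau_i\le(4dm+2)\,8R\,w(x)/\lambda^3\le w(x)/2.\tag{A.4}$$
Hence $\pi(x)=w(x)-\sum_i\hat\nu_i(\{x\})$ lies in $[w(x)/2,\,3w(x)/2]$.

Perform the moves in order. At each lattice point with $t_j<q(x)\le t_{j-1}$, pause for time $\pi(x)$ on the first visit during stage $j$. Add a pause of length $\varepsilon$ at each end of the walk. By (A.1), (A.2) and (A.4), the total duration $U$ lies in $[1/3,3]$. By (A.2) and the bound on the number of moves,
$$\text{the time remaining at the start of stage }j\text{ is }\lessapprox t_j.\tag{A.5}$$

**Step 5: the layers.** Let $u_i$ be the midpoint of the time interval of move $i$. Put $v_0=0$, $v_i=v_{i-1}+M_i/T$ and $\bar v_i=(v_{i-1}+v_i)/2$. Then $v_I\le I/T+J\lessapprox1$. For a sequence $b=(b_0,\dots,b_I)$, define
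$$
\begin{aligned}
F_b(z)&=b_0+\sum_i(b_i-b_{i-1})\,S\Big(\frac{U\Phi(z)-u_i}{\tau_i}\Big),\\
G_b(z)&=b_0+\sum_i(b_i-b_{i-1})\,S\big(T(z-\bar v_i)\big).
\end{aligned}
$$
If $L=1$, take $\mu_1^*=F_x$. Otherwise take $\mu_1^*=F_v$, $\mu_L^*=G_x$, and $G_v$ for the layers in between. Since $M_i\ge1$, for $y\in[0,1]$ we have
$$G_b\big(v_{i-1}+y(v_i-v_{i-1})\big)=b_{i-1}+(b_i-b_{i-1})S\big(M_i(y-1/2)\big).$$
Thus $\mu^*(z)$ is the position of the walk at time $U\Phi(z)$.

We check regularity. The layers are $C^m$ and bounded by $\lambda^C$, and at most one summand varies at a time. The polynomial that equals $S$ on $[-1/2,1/2]$ is bounded by a constant at complex points within $1/m$ of that interval, since $|1-4\zeta^2|\le1+8/m$ there. Cauchy's estimates and $i!\le m^i$ show that $G_b$ is $T$-regular.

For $F_b$, let $z$ correspond to a time during move $i$ of stage $j$. The two end pauses ensure $|z|\le\lambda$. The Mills ratio bound and (A.5) give
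$$\phi(z)\le(1+|z|)\{1-\Phi(z)\}\lessapprox t_j\lessapprox T\tau_i.$$
Also $|\phi(\zeta)|\precsim\phi(z)$ for complex $|\zeta-z|\le1/\lambda$. Therefore $U|\Phi(\zeta)-\Phi(z)|/\tau_i\le1/m$ on a disc of radius $1/(T\lambda^C)$ about $z$, and Cauchy's estimates apply again.

**Step 6: the error.** The time $U\Phi(\eta)$ is uniform on $[0,U]$. Hence
$$Uf^*=\sum_{q(x)>t_J}\pi(x)\phi_s(\cdot-x)+\sum_i\phi_s*\nu_i+2\varepsilon\phi_s(\cdot-x_*).$$
By the definition of $\pi$, (A.1) and (A.2), this equals $p+e_1+e_2$, where
$$e_1=\sum_{\text{jumps}}\phi_s*(\nu_i-\hat\nu_i)\ge0,\qquad\|e_2\|_1\lessapprox\varepsilon.$$
Under F3, $e_1=0$. In general $\tau_i\le t_j/T$ in stage $j$, so Step 3 and Lemma B.2(ii) give
$$\|e_1\|_1\le\sum_{j\le J}t_j(N_j/T)^L\lessapprox T^{-\min(L,\,2\beta/d)}.$$
Since $h^2(f^*,p)\le\|f^*-p\|_1\le2\|e_1+e_2\|_1$, the first claim follows.

For the second, partition $\mathbb R^d$ into cubes $Q$ of side $s$. On $Q$ we have $p\ge cP_0(Q)/s^d$. Summing over the cubes that meet $\{p<4T^{-K}\}$ and a ball of radius $\lambda^C$, and using F2 outside that ball, gives $P_0(p<4T^{-K})\lessapprox T^{-K}$. As $f_0$ is bounded, $P_0(|e_2|>T^{-K})\lessapprox T^{-K}$. Outside these two sets, $Uf^*\ge3T^{-K}$. ∎

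### A.3 Proof of Theorem 3.1 and Corollary 3.1

Apply Proposition 2.1 with $K=2\alpha+4$. Regard $\mu_l^*$ as a function of the first input coordinate, with any extra output coordinates equal to zero. Consider the event on which:

- the first scale of each layer lies in $[T\lambda^{C'},2T\lambda^{C'}]$, and the others lie in $[\lambda^{C'},2\lambda^{C'}]$;
- each coordinate of each layer is within $e^{-m}$ of its target on a cube $[-\lambda^C,\lambda^C]^{k_{l-1}}$;
- $s\le\sigma\le s(1+T^{-2K})$.

Here $C\ge1$ is large enough for the cubes to contain unit neighborhoods of the ranges of the preceding targets, and $C'$ comes from Lemma B.4. By that lemma, P1 and P2, the event has probability at least $\exp(-T\lambda^{C''})$.

The targets are $T\lambda^C$-Lipschitz. On this event, induction over the layers shows that $|\mu(z)-\mu^*(z_1)|$ is negligible for $|z|\le\lambda$. Thus $f=f_{\mu,\sigma}$ satisfies $\|f-f^*\|_1\precsim T^{-2K}$. Consequently $h^2(f_0,f)\lessapprox T^{-\alpha}$, and the set $E=\{f<\min(f_0,T^{-K}/2)\}$ has $P_0(E)\lessapprox T^{-K}$.

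Write $D(f_0\|f)=\int\{f_0\log(f_0/f)-f_0+f\}$. Off $E$ we have $f_0/f\precsim T^K$, so the integrand is at most $C\lambda(\sqrt{f_0}-\sqrt f)^2$. On $E$ it is at most $f_0\log(f_0/f)$. Since $|\mu(\eta)|\le\lambda^C$ with probability at least $1/2$, we have $\log(f_0/f)(y)\precsim T^2(|y|+\lambda^C)^2$. By Cauchy–Schwarz, $E$ contributes $\lessapprox T^{2-K/2}=T^{-\alpha}$. We have proved
$$\Pi\{D(f_0\|f_{\mu,\sigma})\le T^{-\alpha}\lambda^C\}\ge\exp(-T\lambda^C).\tag{A.6}$$

With $T=n^{1/(1+\alpha)}$, Lemma B.5 gives $h^2\lessapprox n^{-\alpha/(1+\alpha)}$, which is the theorem. For the corollary, restrict to one architecture of positive prior mass with $L\ge2\beta/d$. This changes (A.6) by a constant factor, and Lemma B.5 allows any prior on $\mu$. ∎

### A.4 Proof of Proposition 4.1

Let $5\kappa$ be the distance between $\mathcal S_0$ and $\mathcal S_1$. Choose Lipschitz functions $\chi,\omega:\mathbb R^d\to[0,1]$ as follows. The function $\chi$ equals $i$ within $2\kappa$ of $\mathcal S_i$. The function $\omega$ vanishes within $\kappa$ of $\mathcal S$ and equals one at distance at least $2\kappa$ from $\mathcal S$.

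**Step 1: removing the noise.** As $\mathcal S$ is bounded, for each $\sigma_0>0$ the probability $\mathbb P(x+\sigma\xi\notin\mathcal S)$ is bounded below uniformly in $x$ and $\sigma\ge\sigma_0$. For $\sigma\le\sigma_0$ and $\omega(x)>0$, it is at least $\mathbb P(\sigma_0|\xi|<\kappa)$. Hence
$$\ell(f_{\mu,\sigma})\ge c\,\mathbb E_\eta\,\omega(\mu(\eta)).\tag{A.7}$$
The same observation shows that a small leak forces $\sigma$ to be small. Since $\chi$ is Lipschitz, if both clusters have mass at least $b$ and the leak is below a constant depending on $b$, then
$$\mathbb E_\eta\,\chi(\mu(\eta))\in[b/2,\,1-b/2].\tag{A.8}$$

**Step 2: a statement about curves.** Call a continuous curve on $[0,1]$ *$B$-tame* if it is uniformly within $T^Be^{-m}$ of a polynomial curve of degree at most $\lambda^B$ and supremum norm at most $T^B$. Let $H_j$ be the composition of the last $j$ layers, with $H_0$ the identity.

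*Claim.* Fix $0\le j\le L$, $B\ge1$ and $b\in(0,1/3]$. There is $C$ such that, for any fixed scales at most $T^B$ and any fixed $B$-tame curve $\gamma$ in $\mathbb R^{k_{L-j}}$, with probability at least $1-T^Ce^{-3T}$,
$$\int_0^1\chi(H_j\circ\gamma)\in[b,1-b]\quad\Longrightarrow\quad\int_0^1\omega(H_j\circ\gamma)\ge T^{-j}\lambda^{-C}.\tag{A.9}$$
For $j=0$ the implication is deterministic.

We use induction on $j$, for all $B$ and $b$ at once. By Lemma B.6, $H_j$ is $T^C$-Lipschitz on the ball of radius $2T^B$, except with probability $je^{-3T}$. Replacing $\gamma$ by its polynomial then changes both integrals negligibly. After halving $b$, we may assume that $\gamma$ is a polynomial of degree at most $M=\lambda^B$. For such polynomials we use Markov's inequality $\|P'\|_\infty\le2M^2\|P\|_\infty$ on $[0,1]$.

Let $j=0$, and suppose $\omega=1$ outside the open ball of radius $R_1$. If $\|\gamma\|_\infty\ge2R_1$, then $|\gamma|\ge R_1$ on an interval of length $1/(4M^2)$, which suffices. Otherwise $\|\gamma'\|_\infty\le4R_1M^2$. By the hypothesis of (A.9), the curve is not contained in the open $2\kappa$-neighborhood of either cluster. Being connected, it has a point where $\omega=1$. Thus $\int\omega(\gamma)\ge c/M^2$.

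**Step 3: the induction step.** When an interval is cut into equal *pieces*, call a piece or a union of two adjacent pieces a *window*. We use the following fact.

> (∗) Let $b\le1/3$. If a $[0,1]$-valued function has average at least $b$ on some piece and at most $1-b$ on some piece, then its average on some window lies in $[b,1-b]$.

Indeed, if no piece qualifies, two adjacent pieces have averages below $b$ and above $1-b$, and their union qualifies.

Write $H_j(x)=H_{j-1}(W(a\odot x))$, where $W$ is independent of $H_{j-1}$. Put
$$P=a\odot\gamma,\qquad \Gamma=\chi\circ H_{j-1}\circ W\circ P,\qquad v=T\lambda M^2.$$
If $P$ has arc length below $v$, let $[0,1]$ be a single *block*. Otherwise cut $[0,1]$ into blocks on each of which $P$ has arc length in $[v,2v]$. Cut each block into $Q=\lceil8M^2v\rceil$ equal pieces. This partition is deterministic and has at most $T^C$ pieces.

When a block is rescaled to $[0,1]$, Markov's inequality gives $|P'|\le4M^2v$ on it. So $P$ maps each window to a set of diameter at most one. By Lemma B.6, except with probability $e^{-3T}$, the curve $W\circ P$ is $B'$-tame on every rescaled window, for a fixed $B'$. Condition on $W$, apply the induction hypothesis, and take a union bound. Except with probability $T^Ce^{-3T}$, we obtain:

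> (∗∗) On every window where $\Gamma$ has average in $[b/2,1-b/2]$, the average of $\omega(H_j\circ\gamma)$ is at least $T^{-(j-1)}\lambda^{-C}$.

If the arc length is below $v$, the hypothesis of (A.9) and (∗) produce such a window. Its length is at least $1/Q$ and $Q\lessapprox T$, so (A.9) follows.

Now suppose the arc length is at least $v$, and write $k=k_{L-j}$. On each rescaled block, some coordinate of $P'$ reaches absolute value $v/\sqrt k$. By Markov's inequality applied to that coordinate, its absolute value is at least $v/(2\sqrt k)$ on an interval of length $1/(4M^2)$. This interval contains a union $E$ of consecutive pieces of length at least $1/(8M^2)$.

Rescale $E$ to $[0,N]$ with $N=\lceil64T\rceil$. The chosen coordinate of $P$ is then monotone with speed at least $v/(16\sqrt kM^2N)\ge2$. Condition this time on $H_{j-1}$, and put $\theta=\mathbb E_\xi\,\chi(H_{j-1}(\xi))$. By Lemma B.7, except with probability $T^Ce^{-4T}$, the average of $\Gamma$ over $E$ is within $1/4$ of $\theta$ in every block.

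Replacing $\Gamma$ by $1-\Gamma$ if necessary, assume $\theta\le1/2$. Then every block has a piece with average at most $3/4$. Under the hypothesis of (A.9), the blocks on which $\Gamma$ has average at least $b/2$ have total length at least $b/2$. By (∗), each of them contains a window to which (∗∗) applies. Therefore
$$\int_0^1\omega(H_j\circ\gamma)\ge\frac b{2Q}\,T^{-(j-1)}\lambda^{-C},$$
and the Claim is proved.

**Step 4: from curves to the latent normal.** We use the rotation device of Maurey and Pisier (Pisier, 1986). For independent standard normal $\eta,\eta'$, let $\gamma(u)=\eta\cos2\pi u+\eta'\sin2\pi u$. Put $\Gamma=\chi\circ\mu\circ\gamma$ and $X=\int_0^1\Gamma$. Then
$$\min(X,1-X)\ge\int_0^1\Gamma(u)\{1-\Gamma(u+1/4)\}\,du.$$
The vectors $\gamma(u)$ and $\gamma(u+1/4)$ are independent standard normal. For any $\mu$ satisfying (A.8), the right side thus has mean at least $b/4$, and so
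$$\mathbb P_{\eta,\eta'}\{X\in[b/8,1-b/8]\}\ge b/4.\tag{A.10}$$

By Taylor expansion, $\gamma$ is $3$-tame when $|\eta|,|\eta'|\le\lambda$. Apply the Claim with $j=L$ and $b/8$, and then Fubini's theorem. Except with prior probability $(16/b)T^Ce^{-3T}\le e^{-2T}$, the set of such pairs for which (A.9) fails has normal measure at most $b/16$. On this event, (A.8) implies
$$\mathbb E_\eta\,\omega(\mu(\eta))=\mathbb E_{\eta,\eta'}\int_0^1\omega(\mu\circ\gamma)\ge\frac b8T^{-L}\lambda^{-C}.$$
Step 1 completes the proof. ∎

### A.5 Proof of Theorem 4.1

Assumption F2 holds automatically, and Theorem 3.1 gives the upper bound. In particular, both clusters have mass at least $b=\min_iP_0(\mathcal S_i)/2$ with high posterior probability.

By (A.6) with $\alpha=L$, Lemma B.5 applies with $T_n=n^{1/(L+1)}(\log n)^C$. Take $T=T_n\log^2n$. By P1, for large $B$ all scales are at most $T^B$ except with prior probability $e^{-2T}$. By Proposition 4.1, the set of densities that give mass at least $b$ to both clusters and have leak below $T^{-L}\lambda^{-C}$ has prior mass at most $2e^{-2T}$. Its posterior mass vanishes by Lemma B.5(i). ∎

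### A.6 Proof of Theorem 4.2

Fix scales $a$, and put $Z=\mathbb E_\eta\,\omega(\mu(\eta))$ and $V(a)=\prod_j(1+a_j^2)^{1/2}$. We first prove two prior bounds.

The prior mean of $Z$ is $c_0=\mathbb E\omega(\xi)>0$. By Schur's test, the covariance operator of $\mu$ on $L_2(\phi)$ has norm at most
$$\sup_z\int e^{-|a\odot(z-z')|^2/2}\phi(z')\,dz'=1/V(a).$$
As $Z$ is a Lipschitz function of $\mu\in L_2(\phi)$, Gaussian concentration gives
$$\Pi(Z\le c_0/2\mid a)\le e^{-cV(a)}.\tag{A.11}$$

Next use Lemma B.6 with $T=n$, and suppose $\|a\|_\infty\le n^B$. Cut a curve $\gamma$ from Step 4 of §A.4, with $|\eta|,|\eta'|\le\log n$, into $\lceil60(1+\|a\|_\infty)\log n\rceil$ equal pieces. Then $a\odot\gamma$ maps each window to a set of diameter at most $1/2$. Outside a single event of probability $e^{-3n}$, the curve $\mu\circ\gamma$ is therefore tame on all windows. Combining (A.10), (∗) and the case $j=0$ of the Claim shows that, off this event,
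$$\text{(A.8)}\quad\Longrightarrow\quad(1+\|a\|_\infty)^{-1}\lessapprox Z.\tag{A.12}$$

Suppose Lemma B.5 applies with some $T_n$, and write $A_1$ for the vector of scales. With high posterior probability, (A.8) holds and $Z\precsim\ell\le h^2\lessapprox T_n/n$. Part (i) of that lemma, together with P1, (A.11) and (A.12), then gives
$$V(A_1)\lessapprox T_n,\qquad(1+\|A_1\|_\infty)^{-1}\lessapprox h^2\lessapprox T_n/n.\tag{A.13}$$

In case (a), (A.6) gives $T_n=\sqrt n(\log n)^C$, and the assertion follows from (A.13).

In case (b), repeat the proof of (A.6) with $\alpha=1$ and the common scale in $[T\lambda^{C'},2T\lambda^{C'}]$. Lemma B.4 now gives prior mass $\exp(-T^k\lambda^C)$. The choice $T=n^{1/(k+1)}$ yields $T_n=n^{k/(k+1)}(\log n)^C$. The first bound in (A.13) gives $A\lessapprox n^{1/(k+1)}$, and the second gives $n^{-1/(k+1)}\lessapprox h^2\lessapprox n^{-1/(k+1)}$. ∎

## B Auxiliary results

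In Lemmas B.1 and B.2 we assume F1 and F2. Let $\rho(x)\in[0,1]$ be the largest radius such that $f_0(y)\le2f_0(y')$ for all $y,y'$ in the open ball of that radius about $x$. The function $\rho$ is $1$-Lipschitz. Taylor's theorem gives $\rho\ge c\rho_0$ on $\{f_0>0\}$, so $E_0\rho^{-2\beta}<\infty$.

The first lemma adapts the construction of Kruijer et al. (2010) and Shen et al. (2013) to F1.

**Lemma B.1.** *There is a density $g$ with $f_0/2\le g\le2f_0$ and $h^2(f_0,\phi_{\sqrt2s}*g)\lessapprox s^{2\beta}$.*

*Proof.* Let $\mathcal T=\sum_{2j\le r}(-s^2\Delta)^j/j!$, where $\Delta$ is the Laplacian. Let $G=\{f_0>0,\ \rho_0\ge2\lambda s\}$. Put $g_0=\mathcal Tf_0$ on $G$ and $g_0=f_0$ elsewhere. Then $g_0=f_0\{1+O(\lambda^{-2})\}$. The derivatives of $f_0$ vanish almost everywhere on $\{f_0=0\}$, so F1 gives
$$P_0(G^c)+\|g_0-\mathcal Tf_0\|_1\precsim E_0(2\lambda s/\rho_0)^{2\beta}\lessapprox s^{2\beta}.$$

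For $x\in G$, let $P_x$ be the Taylor polynomial of $f_0$ of degree $r$ at $x$. Then $\phi_{\sqrt2s}*\mathcal TP_x=P_x$. For $|y|\le\rho_0(x)$ and $2j\le r$,
$$|\Delta^j(f_0-P_x)(x+y)|\precsim f_0(x)\rho_0(x)^{-\beta}|y|^{\beta-2j}.$$
The coefficients of $\mathcal TP_x(x+\sqrt2s\xi)$, as a polynomial in $\xi$, are $O(f_0(x))$. It follows that
$$\mathbb E\big[\mathcal Tf_0(x+\sqrt2s\xi);\,|\xi|\le\lambda\big]=f_0(x)\{1+O((s/\rho_0(x))^\beta)\}.$$
The left side differs from $\phi_{\sqrt2s}*g_0$ by $\lessapprox s^{2\beta}$ in $L_1(G)$. Hence $G$ contributes $\lessapprox s^{2\beta}$ to $h^2(f_0,\phi_{\sqrt2s}*g_0)$.

In $\int_{G^c}\int\phi_{\sqrt2s}(x-x')f_0(x')\,dx'dx$, the pairs with $|x-x'|<\rho(x')$ contribute at most $2P_0(G^c)$. The others contribute at most $\mathbb P(\sqrt2s|\xi|\ge\rho(Y))\precsim s^{2\beta}$, where $Y\sim P_0$. So $G^c$ also contributes $\lessapprox s^{2\beta}$. In particular $\int g_0\to1$, and normalizing $g_0$ at most doubles the Hellinger distance. ∎

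The next lemma counts well-separated high-density clusters in the sense of Hartigan (1975). Put $q=\phi_s*g$, and let $R=30$, or $R=30R_0$ under F3. Let $\mathcal N(t)$ be the number of components of $\{q>t/R\}$ that meet $\{q>t\}$.

**Lemma B.2.** *For any fixed $K'$, the following hold uniformly in $t\ge T^{-K'}$.*

*(i) $q(x)\precsim e^{-c|x|^c}$, so $\{q>t\}$ lies in a ball of radius $\lambda^C$. If $q(x)\ge t$ and $|x'-x|\le s/(4\lambda)$, then $1/2<q(x')/q(x)<2$.*

*(ii) $t\,\mathcal N(t)^L\lessapprox T^{(L-2\beta/d)_+}$. Under F3, $\mathcal N(t)\le1$.*

*Proof.* The tail bound follows from F2. Also $|\nabla q(x)|\le s^{-1}\mathbb E\{|\xi|g(x-s\xi)\}$. Splitting at $|\xi|=\lambda$ gives $|\nabla\log q|\le2\lambda/s$ on $\{q\ge t/2\}$. Integration along the segment from $x$ to $x'$ proves (i).

Suppose $q(x)>t$. We show that $q>t/R$ on the ball $B_x$ of radius $(\rho(x)+s)/\lambda^3$ about $x$. If $\rho(x)\le3\lambda s$, this follows from (i). Otherwise, for $x'\in B_x$ and $|\xi|\le\lambda$, the point $x'-s\xi$ is within $\rho(x)$ of $x$. Hence $q(x')\ge f_0(x)/5$, and $q(x)\le4f_0(x)$ up to a negligible term. Thus $q(x')\ge t/25$.

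Balls chosen in distinct components are disjoint, and $\int_{B_x}(\rho+s)^{-d}\ge c\lambda^{-3d}$. The set $\{q>t/R\}$ has volume $\lessapprox1$. By Hölder's inequality,
$$\mathcal N(t)^L\lessapprox\int_{q>t/R}(\rho+s)^{-dL}\le\frac Rt\int q\,(\rho+s)^{-dL}.$$
Since $\rho(y)+s\le(1+|\xi|)\{\rho(y+s\xi)+s\}$, the last integral is
$$\precsim E_0(\rho+s)^{-dL}\precsim s^{-(dL-2\beta)_+}=T^{(L-2\beta/d)_+}.$$
The assertion under F3 holds because $q$ is within a factor two of $\phi_s*f_0$. ∎

**Lemma B.3.** *Let $\Lambda_l$ be the Lagrange polynomials for the nodes $l=-m+1,\dots,m$. For $\theta\in[0,1]$ we have $|\Lambda_l(\theta)|\le1$, and for any unit vector $e$ and $\delta>0$,*
$$\Big\|\phi_s(\cdot-\theta\delta e)-\sum_l\Lambda_l(\theta)\phi_s(\cdot-l\delta e)\Big\|_1\le(2m+1)(m\delta/s)^{2m}.$$

*Proof.* By symmetry take $\theta\le1/2$. The numerator of $|\Lambda_l(\theta)|$ is largest for $l=0$, where it equals $(m-\theta)\prod_{i=1}^{m-1}(i^2-\theta^2)\le m!(m-1)!$. The denominator is $(m-l)!(m+l-1)!\ge m!(m-1)!$.

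Interpolation reproduces the Taylor polynomial of degree $2m-1$ of $\theta\mapsto\phi_s(\cdot-\theta\delta e)$. Since $\|\phi^{(j)}\|_1\le\sqrt{j!}$, the remainder has $L_1$ norm at most $(m\delta/s)^{2m}$ for $|\theta|\le m$. ∎

**Lemma B.4.** *Let $\psi$ be real-valued and $T$-regular, let $W$ be a scalar standard process on $\mathbb R^k$, and fix $C$. There is $C'$ such that, if $a_1\ge T\lambda^{C'}$ and $a_2,\dots,a_k\ge\lambda^{C'}$,*
$$-\log\mathbb P\Big(\sup_{\|x\|_\infty\le\lambda^C}|W(a\odot x)-\psi(x_1)|\le e^{-m}\Big)\lessapprox\prod_ja_j.$$

*Proof.* Put $\zeta(x)=S(x+\lambda^C+1)-S(x-\lambda^C-1)$. On the cube, $\psi(x_1)=\prod_ju_j(x_j)$, with $u_1=\psi\zeta$ and $u_j=\zeta$ for $j\ge2$.

Let $G_j$ be convolution with $\phi_{1/(\sqrt2a_j)}$. For $u\in L_2$, the function $G_ju$ lies in the reproducing kernel Hilbert space of $e^{-a_j^2(x-x')^2/2}$, with squared norm $a_j\|u\|_2^2/\sqrt{2\pi}$. Following the iteration of Kruijer et al. (2010), put
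$$\tilde u_j=u_j-(I-G_j)^mu_j=G_j\sum_{i<m}(I-G_j)^iu_j.$$
As $I-G_j$ is an $L_2$ contraction, $\tilde u_j$ has squared norm at most $a_jm^2\|u_j\|_2^2\lessapprox a_j$. For large $C'$,
$$\|u_j-\tilde u_j\|_\infty\le a_j^{-m}\|u_j^{(m)}\|_\infty\le e^{-2m}.$$
The tensor product $\tilde u$ is therefore within $e^{-m}/2$ of $\psi(x_1)$ on the cube, and $\|\tilde u\|_{\mathbb H}^2\lessapprox\prod a_j$.

By the Cameron–Martin inequality, the required probability is at least $e^{-\|\tilde u\|_{\mathbb H}^2/2}$ times the centered probability at radius $e^{-m}/2$. The rescaled cube is covered by $\lessapprox\prod a_j$ unit cubes. On each, the centered probability is at least $\exp(-Cm^{k+1})$ (van der Vaart and van Zanten, 2009, Lemma 4.6). These bounds multiply, because symmetric convex events are positively correlated under a centered Gaussian law (Royen, 2014). ∎

The next lemma is a version of the general theorem of Ghosal et al. (2000). Using part (i) for lower bounds follows Castillo (2008).

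**Lemma B.5.** *Assume F2 and P2, with any prior on $\mu$. Suppose $n^c\le T_n\le n^{1-c}$ and $\Pi\{D(f_0\|f_{\mu,\sigma})\le T_n/n\}\ge e^{-T_n}$. Then (i) sets of prior mass at most $\exp(-T_n\log^2n)$ have expected posterior mass tending to zero, and (ii) $h^2(f_{\mu,\sigma},f_0)\lessapprox T_n/n$ with high posterior probability.*

*Proof.* Average $\sum_i\log(f_0/f)(Y_i)$ over the prior conditioned on the given set. The positive part of this average has mean at most $T_n+1$. By Jensen's inequality, with probability tending to one,
$$\int\prod_i(f/f_0)(Y_i)\,d\Pi(f)\ge\exp(-2T_n\log n).\tag{B.1}$$
The expectation of this integral over any set is at most the prior mass of the set, which proves (i).

By (i) and P2, we may restrict to $\sigma\ge\underline\sigma=(T_n\log^3n)^{-1/d}$. Choose a cube of side $(\log n)^C$ whose complement has $P_0$-mass at most $1/n$, and merge that complement into a single point. The Hellinger distance $\tilde h$ between the merged laws satisfies $h^2(f,f_0)\le2\tilde h^2(f,f_0)+3/n$.

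Every density under consideration obeys $|\partial^\nu f|\le\sqrt{\nu!}\,\underline\sigma^{-d-|\nu|}$. On each subcube of side $\underline\sigma$, it is thus within $n^{-3}$ of a Taylor polynomial of degree $\lceil\log^2n\rceil$. Discretizing the coefficients shows that the merged laws have $\tilde h$-entropy $\lessapprox T_n$ at radius $n^{-1/2}$.

Take $n\epsilon_n^2=T_n(\log n)^{C'}$ with $C'$ large. The entropy is then $o(n\epsilon_n^2)$, so there is a test of $f_0$ against $\{\tilde h>\epsilon_n,\ \sigma\ge\underline\sigma\}$ with both errors at most $e^{-cn\epsilon_n^2}$ (Ghosal et al., 2000, Theorem 7.1). Together with (B.1), this proves (ii). ∎

**Lemma B.6.** *Let $W$ be a standard process and fix $B$. Except with probability $e^{-3T}$, we have $|W|+|\nabla W|\precsim T$ on the ball of radius $T^B$, and on each subset of that ball of diameter at most one, $W$ is within $CTe^{-m}$ of a polynomial of degree $m$.*

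*Proof.* It suffices to treat one coordinate. The representation $W(x)=e^{-|x|^2/2}\sum_\nu\xi_\nu x^\nu/\sqrt{\nu!}$ shows that the paths are entire. Also $\operatorname{Var}\partial^\nu W(x)\le2^{|\nu|}\nu!$. Hence $|\partial^\nu W(x)|\le T2^{|\nu|}\sqrt{\nu!}$ for all $\nu$ and all integer points with $|x|\le2T^B$, except with probability
$$T^C\sum_\nu\exp(-T^22^{|\nu|}/2)=o(e^{-3T}).$$
Within sup-distance two of such a point, the Taylor term of order $\nu$ is at most $T4^{|\nu|}/\sqrt{\nu!}$. Both assertions follow from $\sum_\nu(4e)^{|\nu|}/\sqrt{\nu!}<\infty$. ∎

**Lemma B.7.** *Let $W$ be a standard process, let $H$ be measurable with values in $[0,1]$, and put $\theta=\mathbb EH(\xi)$. Let $N$ be a positive integer and $\gamma$ a curve on $[0,N]$ with $|\gamma(u)-\gamma(u')|\ge2|u-u'|$. Then*
$$\mathbb P\Big(\Big|\frac1N\int_0^NH(W(\gamma(u)))\,du-\theta\Big|>\frac14\Big)\le2e^{-N/16}.$$

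*Proof.* Fix $u\in[0,1]$ and put $X_i=W(\gamma(i+u))$ for $0\le i<N$. These vectors are standard normal. Their joint covariance is at most $2I$, since $\sum_{i\in\mathbb Z}e^{-2i^2}<2$. In this situation, Theorem 1(i) of Chen et al. (2015) gives $\mathbb E\prod_iF_i(X_i)\le\prod_i\{\mathbb EF_i(X_i)^2\}^{1/2}$ for nonnegative measurable $F_i$. With Hoeffding's lemma,
$$\mathbb E\exp\Big[t\sum_i\{H(X_i)-\theta\}\Big]\le e^{Nt^2/4}.$$
By Jensen's inequality, the same bound holds after the sum is integrated over $u$. Chernoff's bound with $t=\pm1/2$ finishes the proof. ∎
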